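# On Approximating Minimum k-Modal Partitions of Permutations Independently of k

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Stefano, Krause, Lübbecke, and Zimmermann proved that it is $\mathcal{NP}$-hard to partition a permutation of length $n$ into the fewest $k$-modal subsequences, and they gave approximation factors that grow linearly in $k$. We remove the dependence on $k$. For every $k\ge1$, even as part of the input, LP rounding gives a polynomial time 2-approximation for minimum $k$-modal and upper $k$-modal partitions. The same factor holds for unimodec partitions. For upper $k$-modal partitions we show that the asymptotic integrality gap of the set partitioning relaxation is exactly 2 for each $k\ge1$. Finally, all three problems can be approximated within $1+\varepsilon$ in quasi-polynomial time $n^{O(\varepsilon^{-2}\log^2 n)}$, again independently of $k\ge 1$.

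**Keywords:** Approximation algorithm; LP rounding; integrality gap; quasi-polynomial time approximation scheme; $k$-modal sequence

**MSC (2020):** 68W25, 90C27, 90C10, 05A05

## 1 Introduction

A sequence of distinct numbers is *$k$-modal* if it changes direction at most $k$ times. We want to split a given permutation into as few $k$-modal subsequences as possible. The length of a single such subsequence is well understood. Chung [3] determined the guaranteed length for $k=1$. Her conjecture that it is about $\sqrt{(2k+1)n}$ in general was proved by Xu [12], and again by Gong [8].

Less is known about minimum partitions. The monotone case $k=0$ is $\mathcal{NP}$-hard [11] and has a 1.71-approximation [6]. Di Stefano, Krause, Lübbecke, and Zimmermann [5] proved $\mathcal{NP}$-hardness for every fixed $k\ge1$. They did the same for *upper* $k$-modal subsequences, whose first direction is prescribed, and for *unimodec* subsequences. They also obtained the approximation factors in the table below, which to our knowledge are the best published ones, and they asked how well $k$-modal partitions can be approximated.

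**Our Contribution.** We prove the following guarantees for all $k\ge1$, where $k$ may be part of the input.

| Problem | Polynomial time [5] | Polynomial time (Theorem 5) | Time $n^{O(\varepsilon^{-2}\log^2n)}$ (Theorem 12) |
|---|---|---|---|
| $k$-MODAL | $1.71(k+1)$ | $2$ | $1+\varepsilon$ |
| UPPER $k$-MODAL | $k+1$ | $2$ | $1+\varepsilon$ |
| UNIMODEC | $3$ | $2$ | $1+\varepsilon$ |

The rounding in [5] loses a factor equal to the number of ways in which the model can cover an element, and there is one way for each monotone piece. We give an exact model with only two ways, upwards and downwards. It draws the subsequences as curves winding around a cylinder. Uncrossing the curves spreads their turns evenly, so it suffices to control the total number of turns.

Our factor 2 is measured against the linear relaxation of [5]. For UPPER $k$-MODAL this relaxation allows no smaller factor, for any $k\ge1$ (Theorem 6). The lower bound on the gap given in [5] was $3/2$, for $k=1$.

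The approximation scheme shows that the hardness theorem of [5] does not extend to any constant approximation factor above 1, unless $\mathcal{NP}$ has quasi-polynomial time algorithms. We do not decide whether a polynomial time scheme exists. For UPPER 1-MODAL our polynomial time factor equals the known one, so only the gap and the scheme are new there.

**Motivation.** These problems model the parking of rail cars on as few tracks as possible. Each track holds a subsequence of the arriving cars, and the ends at which the track can be entered and left determine the allowed shape [4, 5]. The unimodal case $k=1$ and the unimodec case both arise in this way. Their polynomial time factors drop from 3.42 and 3 to 2.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. Let $S=[s_1,\dots,s_n]$ be a permutation of $[n]$ with $n\ge2$, and put $m=n+1$.

A sequence is *upper $k$-modal* if it is a concatenation of $k+1$ possibly empty pieces that are alternately increasing and decreasing, beginning with an increasing piece. Equivalently, its steps form $k+1$ possibly empty runs that alternately go up and down, beginning with up. Allowing empty pieces agrees with the network models of [5]. *Lower $k$-modal* sequences begin with a decreasing piece instead. A sequence is *$k$-modal* if it is upper or lower $k$-modal, that is, if it has at most $k$ internal extrema. These properties are inherited by subsequences, so a cover of $S$ can be thinned to a partition. A sequence is *unimodec* if it is the union of a decreasing and an upper 1-modal subsequence that start at the same element.

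We consider the problems $k$-MODAL, UPPER $k$-MODAL, and UNIMODEC. The lower version is symmetric to the upper one. We assume $1\le k\le n$, since larger $k$ is trivial, and for UNIMODEC we put $k=1$ in all estimates. For the problem at hand, $z$ denotes the minimum size of a partition, and

$$z_{LP}=\min\Big\{\sum_\sigma\lambda_\sigma \;:\; \sum_{\sigma\ni s_i}\lambda_\sigma=1 \text{ for all } i,\ \ \lambda\ge0\Big\},\tag{LP}$$

where $\sigma$ ranges over the feasible subsequences. This is the set partitioning relaxation of [5]. By [5, Lemma 2], the network design relaxation of that paper has the same value.

**Lifts.** A *lift* of a subsequence $\sigma$ is a nondecreasing map $h:[n]\to\mathbb Z$ such that $h(i)\equiv\pm s_i\pmod{2m}$ whenever $s_i\in\sigma$. This is the familiar unfolding of a zigzag by reflections. Tiskin [10, Section 8.4] uses the same idea, in the language of string alignment, to compute a longest $k$-modal subsequence.

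**Lemma 1** *A subsequence is upper $k$-modal if and only if it has a lift with values in $[0,(k+1)m]$. It is lower $k$-modal if and only if it has a lift with values in $[m,(k+2)m]$.*

**Proof.** For $s\in[n]$, the strip $[jm,(j+1)m]$ contains exactly one integer congruent to $\pm s$. It lies in the interior, and it equals $jm+s$ for even $j$ and $(j+1)m-s$ for odd $j$. Hence the elements that a lift sends into strip $j$ form a consecutive piece, which is increasing for even $j$ and decreasing for odd $j$. Conversely, send successive pieces into successive strips, and fill in the other positions by repeating neighboring values. □

## 3 Optimal Partitions: Integer Programs

### 3.1 A Formulation for k-Modal Partitions

The variables are two numbers $p,b$ and two functions $f,g$ on the grid $V=[n]\times[m]$. Here $p$ counts all subsequences and $b$ counts the lower ones. For UPPER $k$-MODAL we fix $b=0$. Let $\kappa=\lceil k/2\rceil$ and

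$$(F,G)=\begin{cases}(\kappa p+b,\ \kappa p)&\text{if } k=2\kappa-1,\\ ((\kappa+1)p,\ \kappa p+b)&\text{if } k=2\kappa.\end{cases}$$

We minimize $p$ subject to the following constraints, imposed wherever their terms are defined:

$$f(x,y)\le f(x+1,y),\qquad g(x,y)\le g(x+1,y),\tag{1}$$

$$f(x,y)\ge f(x,y+1),\qquad g(x,y)\le g(x,y+1),\tag{2}$$

$$f(x,m)\ge g(x,m),\qquad f(x,1)\le g(x,1)+p,\tag{3}$$

$$b\le f(x,y)\le F,\qquad 0\le g(x,y)\le G,\qquad 0\le b\le p,\tag{4}$$

$$\big[f(i,s_i)-f(i,s_i+1)\big]+\big[g(i,s_i+1)-g(i,s_i)\big]\ge1\qquad (i\in[n]).\tag{5}$$

There are $O(n^2)$ variables and constraints, whatever $k$ is. The next proof passes between periodic monotone arrays and noncrossing paths, as is standard for cylindric partitions [7].

**Theorem 2**

*(a) Every feasible $\lambda$ in (LP) yields a solution of (1)–(5) with $p=\sum_\sigma\lambda_\sigma$. This solution is integer if $\lambda$ is.*

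*(b) From an integer solution of (1)–(5) one can compute, in time polynomial in $n$ and $p$, a cover of $S$ by $b$ lower and $p-b$ upper $k$-modal subsequences. They have lifts $h_1,\dots,h_p$ with values in $[0,(k+2)m]$ such that*

$$h_p(x)\le h_j(x)\le h_p(x)+2m\qquad\text{for all } j\in[p],\ x\in[n].\tag{6}$$

**Proof.** (a) Take a feasible $\sigma$ and a lift $h$ from Lemma 1. For $t\in\mathbb Z$ and $y\in[m]$ put

$$N(x,t)=1+\Big\lfloor\frac{h(x)-t}{2m}\Big\rfloor,\qquad f_h(x,y)=N(x,y),\qquad g_h(x,y)=N(x,2m+1-y).$$

The function $N$ is nondecreasing in $x$ and nonincreasing in $t$, and $N(x,t+2m)=N(x,t)-1$. This gives (1)–(3) with $p=1$.

If $h(x)=jm$, then $f_h(x,y)=\lceil j/2\rceil$ and $g_h(x,y)=\lfloor j/2\rfloor$. Since $N$ is nondecreasing in $h(x)$, the ranges in Lemma 1 give (4), with $b=0$ in the upper case and $b=1$ in the lower case.

Finally, $N(x,t)-N(x,t+1)=1$ when $h(x)\equiv t\pmod{2m}$. So the left side of (5) is at least 1 for $s_i\in\sigma$, and it is nonnegative for all $i$. As (1)–(4) are homogeneous, the sum of these solutions with weights $\lambda_\sigma$ is as required.

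(b) Constraints (2), (3), and (5) force $p\ge1$. Define $N$ on $[n]\times\mathbb Z$ by

$$N(x,y)=f(x,y),\quad N(x,2m+1-y)=g(x,y)\quad(y\in[m]),\qquad N(x,t+2m)=N(x,t)-p.$$

By (1)–(3), $N$ is nondecreasing in $x$ and nonincreasing in $t$. For $j\in\mathbb Z$ let

$$h_j(x)=\max\{t: N(x,t)\ge j\}.$$

Each $h_j$ is nondecreasing, $h_{j+1}\le h_j$, and $h_{j+p}=h_j-2m$. This proves (6).

By (4) we have $N(x,0)=g(x,1)+p\ge p$ and $N(x,m)=f(x,m)\ge b$. We also have

$$N(x,(k+1)m+1)\le b,\qquad N(x,(k+2)m+1)\le0 .$$

Indeed, for $k=2\kappa-1$ the two left sides are $f(x,1)-\kappa p$ and $g(x,m)-\kappa p$. For $k=2\kappa$ they are $g(x,m)-\kappa p$ and $f(x,1)-(\kappa+1)p$. It follows that $h_1,\dots,h_b$ take values in $[m,(k+2)m]$, and $h_{b+1},\dots,h_p$ take values in $[0,(k+1)m]$. By Lemma 1, the subsequences

$$\sigma_j=\{s_i:h_j(i)\equiv\pm s_i \pmod{2m}\},\qquad j\in[p],$$

have the required types.

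For each $i$, (5) provides $t\in\{s_i,2m-s_i\}$ with $N(i,t)>N(i,t+1)$. Then $h_j(i)=t$ for $j=N(i,t)$. Reducing $j$ modulo $p$ changes $h_j$ by a multiple of $2m$, so one of $\sigma_1,\dots,\sigma_p$ contains $s_i$. □

### 3.2 A Formulation for Unimodec Partitions

For UNIMODEC we keep (1), (2), and (5), drop $b$, and replace (3) and (4) by

$$0\le f\le p,\qquad g\ge0,\qquad g(x,m)\le f(x,m)+p,\qquad f(1,y)+g(1,y)\ge p.\tag{7}$$

**Lemma 3** *Theorem 2(a) holds for this system as well. From an integer solution one can compute, in time polynomial in $n$ and $p$, a partition of $S$ into at most $p$ unimodec subsequences.*

**Proof.** Let $\sigma=D\cup U$, where $D$ is decreasing, $U$ is upper 1-modal, and both start at $c$. We may place $c$ in the increasing piece of $U$. Then $U$ has a lift $h$ with values in $[0,2m]$ and $h(1)=c$. Choose a nonincreasing map $d:[n]\to[n]$ with $d(1)=c$ and $d(i)=s_i$ for $s_i\in D$. The functions

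$$f=f_h,\qquad g(x,y)=g_h(x,y)+\mathbf 1[y>d(x)]$$

satisfy (1), (2), and (7) with $p=1$, and they satisfy (5) for $s_i\in\sigma$. Weighted sums prove the first assertion.

Given an integer solution, define for $j\in[p]$ and $\ell\in[2p]$

$$A_j=\{s_i: f(i,s_i)\ge j>f(i,s_i+1)\},\qquad D_\ell=\{s_i: g(i,s_i)<\ell\le g(i,s_i+1)\}.$$

These sets cover $S$, by (5) and because $0\le f\le p$ and $0\le g\le 2p$. By (1) and (2), each $A_j$ is increasing and each $D_\ell$ is decreasing.

If $s_i\in D_{p+j}$, then $f(i,m)\ge j$ by (7), so $A_j$ has no element at position $i$ or later. If $s_i\in A_j$, then $f(1,s_i+1)\le j-1$. Hence $g(1,s_i+1)\ge p+1-j$, so $D_{p+1-j}$ has no element larger than $s_i$.

Now keep each element in only one of the sets. Then $S$ is partitioned into $p$ unions $A\cup D'\cup D$ with $A\subseteq A_j$, $D'\subseteq D_{p+j}$, and $D\subseteq D_{p+1-j}$. Here $D'$ comes after $A$, and $D$ lies below $A$. Let $c$ be the first element of a nonempty union. If $c\in A\cup D$, then $\{c\}\cup D$ is decreasing and $\{c\}\cup A\cup D'$ is upper 1-modal. If $c\in D'$, then $A$ is empty, $D'$ is decreasing, and $\{c\}\cup D$ is upper 1-modal. In both cases the union is unimodec. □

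From now on, a *solution* is a solution of the system belonging to the problem at hand. Every solution satisfies

$$0\le f,g\le 2kp.\tag{8}$$

**Corollary 4** *For each of the three problems and any $p\le n$, one can decide in time $n^{O(p)}$ whether $z\le p$, and if so find a minimum partition.*

**Proof.** In an integer solution with objective value at most $p$, the functions $f(x,\cdot)$ and $g(x,\cdot)$ are monotone, obey (8), and vary by at most $2p$. So there are $n^{O(p)}$ possibilities for each column $x$. Once the objective value and $b$ are fixed, the constraints link only consecutive columns, and a scan from left to right finds a solution if one exists. □

## 4 Approximation in Polynomial Time

### 4.1 LP Rounding

As in [5], we scale a fractional solution until every element is fully covered in one of the available ways. There are now only two ways.

**Algorithm: DOUBLE AND ROUND**

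- *Compute a real solution that minimizes $p$.*
- *Put $\hat p=\lceil 2p\rceil$. For the $k$-modal problems, round $2f$, $2g$, and $2b$ down. For UNIMODEC, round $2f$ and $2g$ up.*
- *Extract a partition by Theorem 2(b) or Lemma 3.*

**Theorem 5** *For $k$-MODAL and UPPER $k$-MODAL, with $k\ge1$ part of the input, and for UNIMODEC, DOUBLE AND ROUND runs in polynomial time and returns a partition of size at most $\lceil 2z_{LP}\rceil\le 2z$.*

**Proof.** By Theorem 2(a) and Lemma 3, $p\le z_{LP}\le z$. It remains to show that the rounded values form a solution.

For the $k$-modal problems, (1)–(4) are homogeneous and are only relaxed when $p$ grows. So $(2f,2g,\hat p,2b)$ satisfies them. With the integer $\hat p$ fixed, each of these constraints bounds a variable, or a difference of two variables, by an integer. Such a constraint stays valid when all variables are rounded down.

For UNIMODEC, rounding up preserves (1), (2), and the bounds $0\le f\le\hat p$ and $g\ge0$. The last two constraints in (7) follow from $\lceil\alpha+\beta\rceil\le\lceil\alpha\rceil+\lceil\beta\rceil$.

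In each constraint (5), one bracket is at least $1/2$. After doubling it is at least 1, and this survives either rounding. The other bracket stays nonnegative. □

### 4.2 The Integrality Gap

We use the permutations with which Gong [8, Section 2] bounds the length of upper $k$-modal subsequences, up to a shift in the block sizes.

**Theorem 6** *Let $k\ge1$ and $d=\lfloor k/2\rfloor$.*

*(a) For every integer $t\ge2$, UPPER $k$-MODAL has an instance with $z_{LP}\le t/2$ and $z\ge t-1$. Hence the limit superior of $z/z_{LP}$ as $z\to\infty$ is exactly 2.*

*(b) For $k\ge2$, $k$-MODAL has instances with arbitrarily large $z$ and $z/z_{LP}\ge 2d/(d+1)$.*

**Proof.** We concatenate decreasing blocks, each lying above all earlier ones. First come $dt$ *full* blocks of size $t-1$. If $k$ is odd, they are followed by blocks $B_1,\dots,B_{t-1}$ with $|B_j|=t-j$.

A subsequence *descends* in a block if it contains at least two of its elements. All steps between blocks go up. So an upper $k$-modal subsequence descends in at most $d$ blocks, with one exception: for odd $k$ it may descend in one more block, and then it ends there.

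(a) We build subsequences $\sigma_1,\dots,\sigma_t$. Assign $d$ full blocks to each. A full block is contained entirely in the subsequence it is assigned to, and it also gives a different single element to each of the other $t-1$ subsequences. For odd $k$, the block $B_j$ is contained in $\sigma_j$, and it gives a different single element to each of $\sigma_{j+1},\dots,\sigma_t$. All these subsequences are upper $k$-modal, and each element lies in exactly two of them. Weights $1/2$ give $z_{LP}\le t/2$.

Suppose there is a partition of size $q\le t-2$. In every full block some part must descend. For even $k$ this gives $dt\le dq$ with $d\ge1$, a contradiction.

For odd $k$ we show by induction on $j$ that some part descends in $B_j$. Descents occur in all $dt+j-1$ earlier blocks. Hence at least $dt+j-1-dq\ge j-1$ parts have descended in $d+1$ blocks and ended. At most $q-j+1<t-j$ parts remain to cover $B_j$, so one of them descends there. For $j=t-1$ this is impossible, as $|B_{t-1}|=1$. Thus $z\ge t-1$. The matching upper bound on the limit superior is Theorem 5.

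(b) Use only the full blocks, with $t\ge d+1$. As above, $z_{LP}\le t/2$. A $k$-modal subsequence descends in at most $d+1$ blocks. Therefore $z\ge\min\{t-1,\ dt/(d+1)\}=dt/(d+1)$. □

## 5 Approximation in Quasi-Polynomial Time

We follow the general plan of Arora [1]: modify an optimal solution so that it has a short description along the cuts of a recursive dissection, and then apply dynamic programming. Our descriptions are step functions, like the profiles used in [2] for unsplittable flow. The main work is to show that a few extra subsequences pay for all the cuts at once.

### 5.1 Boxes and Cuts

Join neighboring vertices of $V$ by edges. *Orientation 1* directs the edges rightwards and downwards, and *orientation 2* directs them rightwards and upwards. For a pair $u=(u_1,u_2)$ of functions on $V$, we always use orientation $\nu$ with $u_\nu$. We write $\Delta_e u_\nu$ for the value at the head of $e$ minus the value at its tail. The pair is *monotone* if all these differences are nonnegative. For $(f,g)$ this is exactly (1) and (2). Let $K$ be the polytope of monotone pairs with values in $[0,1]$.

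Halve $[n]$ and $[m]$ recursively, as evenly as possible, down to singletons. A *box* is a product $B=I\times J$ of two of the resulting intervals, which may have different depths. Write $\bar I$ for the convex hull of $I$, and put $L=\lceil\log_2m\rceil$. On either axis, a real number lies in $\bar I$ for at most $L$ of the intervals $I$ with $|I|\ge2$.

Suppose $|I|\ge2$, and let $c$ be the last element of the first half of $I$. The *vertical cut* $C^{\mathrm v}_B$ consists of the edges $\{(c,y),(c+1,y)\}$ with $y\in J$. Its *base* is the segment $\{c\}\times\bar J$. If $|J|\ge2$, the *horizontal cut* $C^{\mathrm h}_B$ and its base are defined in the same way with the coordinates exchanged. Let $\mathcal B$ be the set of boxes that have both cuts.

For a monotone pair, $\operatorname{var}(u_\nu,C)$ denotes the absolute difference of the values of $u_\nu$ at the two ends of the base of $C$. On monotone pairs this is a linear function of $u$.

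A *marking* consists of at most one *v-mark* on each vertical grid line and at most one *h-mark* on each horizontal grid line, all in the rectangle $[1,n]\times[1,m]$. It *hits* a vertical cut if the base contains a v-mark, and it hits a horizontal cut if the base contains an h-mark. A marking is *rising* if all its marks lie on a coordinatewise monotone curve from the lower left to the upper right corner of the rectangle. It is *falling* if they lie on such a curve from the upper left to the lower right corner.

**Lemma 7** *Let $\alpha,\beta$ be markings, one rising and the other falling. There are at most $2L^2$ boxes $B\in\mathcal B$ such that $\alpha$ hits $C_B^{\mathrm v}$ and $\beta$ hits $C_B^{\mathrm h}$.*

**Proof.** The two curves have a common point $(x_0,y_0)$. Each open quadrant at this point is missed by one of the curves. For a box $I\times J$ as in the statement, $\bar I\times\bar J$ meets both curves. So $x_0\in\bar I$ or $y_0\in\bar J$.

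In the first case there are at most $L$ choices for $I$. The interval $I$ determines the line carrying the base of $C_B^{\mathrm v}$, and hence a v-mark of $\alpha$. The height of this mark lies in $\bar J$, which leaves at most $L$ choices for $J$. The second case is symmetric, using $\beta$. □

**Lemma 8** *For every $u\in K$ there is a $w\in K$ such that every box in $\mathcal B$ has a cut $C$ with*

$$\operatorname{var}(u_\nu+w_\nu,C)\le 32L^2\,\Delta_ew_\nu\qquad\text{for all } e\in C \text{ and } \nu=1,2.$$

**Proof.** For $\tau\in[0,1]^{\mathcal B}$ put $\tau(C_B^{\mathrm v})=\tau_B$ and $\tau(C_B^{\mathrm h})=1-\tau_B$. For $a\in K$ define edge lengths

$$\ell^{a,\tau}_\nu(e)=\sum_{C\ni e}\tau(C)\operatorname{var}(a_\nu,C),$$

where the sum is over the cuts of boxes in $\mathcal B$. Let $\Gamma(a)$ be the set of all $w\in K$ for which some $\tau$ satisfies $\ell_\nu^{a,\tau}(e)\le 8L^2\Delta_ew_\nu$ for all $e$ and $\nu$.

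**Claim.** *$\Gamma(a)$ is nonempty for every $a\in K$.*

Take any probability distribution on pairs $(Q_1,Q_2)$, where $Q_\nu$ is a directed path in orientation $\nu$. Such a path uses at most one edge of each cut. Let $\pi_\nu(C)$ be the probability that $Q_\nu$ uses an edge of $C$.

We define four random markings. For the path $Q_\nu$, put a v-mark at the left end of each of its horizontal edges and an h-mark at the lower end of each of its vertical edges. This marking hits $C$ with probability $\pi_\nu(C)$. It is falling for $\nu=1$ and rising for $\nu=2$.

For the function $a_\nu$, choose $\theta\in(0,1]$ uniformly, and mark the midpoints of the edges with exactly one end in $\{a_\nu\ge\theta\}$. Vertical edges give v-marks and horizontal edges give h-marks. By monotonicity there is at most one such edge on each grid line, and the marks lie on the staircase bounding the level set. This marking hits $C$ with probability $\operatorname{var}(a_\nu,C)$. It is rising for $\nu=1$ and falling for $\nu=2$.

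Collect the rising and the falling contributions as

$$\rho(C)=\operatorname{var}(a_1,C)+\pi_2(C),\qquad \varphi(C)=\operatorname{var}(a_2,C)+\pi_1(C).$$

There are four combinations of a rising and a falling random marking. Applying Lemma 7 to independent samples of each combination gives

$$\sum_{B\in\mathcal B}\rho(C_B^{\mathrm v})\varphi(C_B^{\mathrm h})\le8L^2,\qquad \sum_{B\in\mathcal B}\rho(C_B^{\mathrm h})\varphi(C_B^{\mathrm v})\le8L^2.$$

A minimum is at most the geometric mean. Regrouping the four factors under the root and applying the inequality of arithmetic and geometric means, we obtain

$$\min\big\{\rho(C_B^{\mathrm v})\varphi(C_B^{\mathrm v}),\ \rho(C_B^{\mathrm h})\varphi(C_B^{\mathrm h})\big\}\le\tfrac12\big(\rho(C_B^{\mathrm v})\varphi(C_B^{\mathrm h})+\rho(C_B^{\mathrm h})\varphi(C_B^{\mathrm v})\big).$$

In each box, let $\tau$ put weight 1 on a cut attaining this minimum. Then

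$$\mathbb E\big[\ell_1^{a,\tau}(Q_1)+\ell_2^{a,\tau}(Q_2)\big]=\sum_C\tau(C)\sum_{\nu}\operatorname{var}(a_\nu,C)\pi_\nu(C)\le\sum_C\tau(C)\rho(C)\varphi(C)\le8L^2 .$$

The left side is affine in $\tau$ and linear in the distribution. By the minimax theorem, a single $\tau$ achieves this bound for all distributions. For this $\tau$, every directed path in orientation $\nu$ has $\ell_\nu^{a,\tau}$-length at most $8L^2$. Let $w_\nu(v)$ be the largest length of such a path ending at $v$, divided by $8L^2$. Then $w\in\Gamma(a)$, which proves the claim.

Each $\Gamma(a)$ is convex, because for fixed $a$ its defining inequalities are linear in $(\tau,w)$. The graph of $\Gamma$ is closed, because the inequalities are continuous in $(a,\tau,w)$ and $\tau$ ranges over a compact set.

Kakutani's theorem [9] states that a set-valued self-map of a nonempty compact convex subset of Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex. So there is a $w\in K$ with $w\in\Gamma((u+w)/2)$. For a corresponding $\tau$, every box in $\mathcal B$ has a cut $C$ with $\tau(C)\ge1/2$. For $e\in C$ we get

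$$\tfrac14\operatorname{var}(u_\nu+w_\nu,C)\le\ell_\nu^{(u+w)/2,\tau}(e)\le8L^2\Delta_ew_\nu .\qquad\square$$

Call a cut $C$ *$M$-simple* for an integer solution if the following holds for each of $f$ and $g$. There is an integer step function $r$ on the edges of $C$, taken in their natural order, such that $r$ has at most $M$ constant pieces and $r(e)$ lies weakly between the values at the two ends of $e$. The solution is *$M$-simple* if every box with at least two vertices has an $M$-simple cut.

**Lemma 9** *Suppose there is an integer solution with objective value $p$, and let $q\in[p]$. Then there is an integer solution with objective value $p+2q$ that is $M$-simple for every $M\ge 64kL^2p/q+2$.*

**Proof.** Put $R=2kp$. By (8), $u=(f,g)/R$ lies in $K$. Take $w$ from Lemma 8 and set

$$\tilde f=f+q+qw_1,\qquad \tilde g=g+qw_2 .$$

For UNIMODEC, add the constant $q$ to $\tilde g$ as well. The new solution consists of $\lfloor\tilde f\rfloor$, $\lfloor\tilde g\rfloor$, the value $p+2q$, and the old $b$.

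We have added a monotone integer pair to $(f,g)$, so (1), (2), and (5) hold. In the $k$-modal problems, $f$ grows by amounts in $[q,2q]$ and $g$ by amounts in $[0,q]$, while $F$ and $G$ grow by at least $2\kappa q\ge2q$. This gives (3) and (4). In UNIMODEC both functions grow by amounts in $[q,2q]$, which gives (7).

A box outside $\mathcal B$ with at least two vertices has a cut consisting of one edge, and this cut is 1-simple. For a box in $\mathcal B$, take the cut $C$ from Lemma 8 and put $\mu=32L^2R/q=64kL^2p/q$. Since $q\le R$, every $e\in C$ satisfies

$$\operatorname{var}(\tilde f,C)\le R\operatorname{var}(u_1+w_1,C)\le32L^2R\,\Delta_ew_1\le\mu\,\Delta_e\tilde f .$$

Let $\gamma=\operatorname{var}(\tilde f,C)/\mu$. If $\gamma=0$, let $\tilde r$ be the constant value of $\tilde f$ on the base. Otherwise, obtain $\tilde r(e)$ by rounding the value of $\tilde f$ at the base end of $e$ to a multiple of $\gamma$. We round up if the base contains the tails of the edges, and down if it contains the heads.

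As $\Delta_e\tilde f\ge\gamma$, the number $\tilde r(e)$ lies between the values of $\tilde f$ at the ends of $e$. Moreover, $\tilde r$ is monotone along $C$ and takes at most $\mu+2$ values. So $\lfloor\tilde r\rfloor$ is the required step function for $\lfloor\tilde f\rfloor$. The same argument applies to $\tilde g$ on the same cut. □

### 5.2 Dynamic Programming

The fixed point above serves only to prove that a simple solution exists. The algorithm does not compute it.

**Lemma 10** *Given $p\le2n$, $b$, and $M$, an algorithm with running time $n^{O(M)}$ either returns an integer solution with these values of $p$ and $b$, or correctly reports that there is no $M$-simple one.*

**Proof.** With $p$ and $b$ fixed, each constraint on $f$ and $g$ in (3), (4), and (7) concerns a single vertex of $V$. Each constraint in (1), (2), and (5) concerns a single edge. Call the edges $\{(i,s_i),(i,s_i+1)\}$ *special*. A vertical cut contains no special edge. A horizontal cut contains at most one, because the $s_i$ are distinct.

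A *profile* is a step function with at most $M+2$ pieces and values in $\{0,\dots,2kp\}$. A *state* consists of a box together with a lower and an upper bounding profile for each of $f,g$ on each of its four sides. We treat the four sides separately even when some of them coincide. There are $n^{O(M)}$ states, and we process them in order of box size.

A state on a single vertex is *accepted* if some integer values of $f$ and $g$ obey its bounds and the constraints of that vertex.

For a larger box we try each of its cuts $C$ and, for each of $f$ and $g$, all profiles $r^-\le r^+$ on $C$. If $C$ contains a special edge $e$, we require $r^-(e)<r^+(e)$ for at least one of the two functions. The two halves of the box inherit the bounds on the old sides. On the two new sides, $r^-$ is the upper bound at the tails, $r^+$ is the lower bound at the heads, and the other bounds are trivial. We accept the state if, for some choice, both resulting states are accepted. All this takes time $n^{O(M)}$.

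By induction, an accepted state provides functions on its box that obey its bounds and all constraints inside the box. Indeed, the conditions on $r^-$ and $r^+$ give (1), (2), and (5) on $C$. If the state on $V$ with trivial bounds is accepted, we therefore obtain a solution.

Conversely, fix an $M$-simple solution. We show by induction that every state whose bounds it obeys is accepted. This is clear for single vertices. In a larger box, choose an $M$-simple cut and put $r^-=r^+=r$ for each function. On a special edge, use instead the actual values at the tail and the head. This adds at most two pieces. The choice is allowed by (5), and the solution obeys the bounds of both resulting states. In particular, the state on $V$ with trivial bounds is accepted. □

**Corollary 11** *For $0<\varepsilon\le1$, each of the three problems can be approximated within $1+\varepsilon$ in time $n^{O(k\varepsilon^{-1}\log^2n)}$.*

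**Proof.** If $z\le2/\varepsilon$, Corollary 4 finds an optimum. Otherwise $q=\lfloor\varepsilon z/2\rfloor$ lies in $[z]$ and is at least $\varepsilon z/4$. Put $M=\lceil256kL^2/\varepsilon\rceil+2$. By Lemma 9 there is an $M$-simple solution with objective value $z+2q\le(1+\varepsilon)z\le 2n$. Apply Lemma 10 to all admissible $b\le p\le2n$, and convert the best solution found into a partition. □

### 5.3 Removing the Dependence on k

**Theorem 12** *For $0<\varepsilon\le1$, the problems $k$-MODAL and UPPER $k$-MODAL, with $k\ge1$ part of the input, and UNIMODEC can be approximated within $1+\varepsilon$ in deterministic time $n^{O(\varepsilon^{-2}\log^2n)}$.*

**Proof.** It suffices to achieve the factor $1+24\varepsilon$. By Corollaries 11 and 4 we may assume $k>1/\varepsilon$ and $z>1/\varepsilon$. In particular, UNIMODEC is settled. Put $\ell=\lceil1/\varepsilon\rceil$. We run the following procedure for every $p\in[n]$, with $p'=\lfloor(1+\varepsilon)p\rfloor$, and keep the best result.

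For each contiguous segment of $S$ and each $r\in[\ell+1]$, apply Corollary 11 to UPPER $(2r-1)$-MODAL on that segment. Call the segment *$r$-good* if at most $p'$ subsequences are returned. As $r=O(1/\varepsilon)$, this stays within the time bound. A single element is 1-good. By a shortest path computation, divide $S$ into good segments so that the sum $T$ of their parameters $r$ is minimum.

For each $j\in[p']$, concatenate the $j$th subsequences of all segments, some of which may be empty. This partitions $S$ into at most $p'$ upper $(2T-1)$-modal subsequences. Theorem 2(a), whose proof does not use $k\le n$, turns them into integer functions that satisfy (1)–(3) and (5) with the value $p'$, and $0\le f,g\le Tp'$. The same functions form a solution for the original $k$, with $b=0$ and objective value

$$\hat p=\max\{p',\ \lceil Tp'/\kappa\rceil\}.$$

Theorem 2(b) now yields a partition into at most $\hat p$ upper $k$-modal subsequences, which is feasible for both problems.

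It remains to bound $T$ when $p=z$. Apply both parts of Theorem 2 to an optimal partition to obtain lifts $h_1,\dots,h_p$ that satisfy (6). The index $\lfloor h_p(x)/(2m)\rfloor$ is nondecreasing in $x$ and lies in $\{0,\dots,\kappa+1\}$. Divide these $\kappa+2$ indices into $\lceil(\kappa+2)/\ell\rceil$ groups of at most $\ell$ consecutive ones.

Consider a group $\{a,\dots,a+r-2\}$ of $r-1$ indices. The positions $x$ whose index lies in this group form a segment, which we discard if it is empty. On this segment, (6) shows that every $h_j-2ma$ has values in $[0,2rm]$. By Lemma 1 the segment is covered by $p$ upper $(2r-1)$-modal subsequences, so it is $r$-good. Summing over the groups and using $\kappa>1/(2\varepsilon)$, we obtain

$$T\le\kappa+2+\Big\lceil\frac{\kappa+2}{\ell}\Big\rceil\le(1+\varepsilon)\kappa+5\le(1+11\varepsilon)\kappa .$$

Therefore $\hat p\le(1+11\varepsilon)(1+\varepsilon)z+1\le(1+24\varepsilon)z$. □

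**Corollary 13** *Unless $\mathcal{NP}\subseteq\mathrm{DTIME}(2^{O(\log^3n)})$, none of the three problems is $\mathcal{NP}$-hard to approximate within a constant factor greater than 1. This holds both for fixed $k\ge1$ and when $k\ge1$ is part of the input.*

## 6 Conclusions

The approximation factor for $k$-modal partitions need not grow with $k$. Once the subsequences are uncrossed on a cylinder, the only difficult decision is whether an element is covered upwards or downwards. This gives the factor 2 in polynomial time and the factor $1+\varepsilon$ in quasi-polynomial time.

The following questions remain open.

- Is there a polynomial time approximation scheme, as asked in [5]? By Theorem 6, even a factor below 2 for UPPER $k$-MODAL requires a stronger lower bound than $z_{LP}$.
- What is the asymptotic integrality gap of $k$-MODAL for a fixed $k$? Theorems 5 and 6 place it between $2-O(1/k)$ and 2.
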